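# A Short Proof of Consistency for Distributionally-Robust Optimization with Noisy Discrete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farokhi proved that distributionally-robust optimization with noisy discrete data and total variation ambiguity sets is asymptotically consistent when the noise is uniformly diagonally dominant. A shorter, self-contained proof is given. The noise is handled in one line, by bounding the probability that it moves a sample into or out of a single set. The proof uses a weaker assumption and gives a better error bound. Under the original assumption, the bound does not depend on the noise at all. Changing that one line also shows that *unique deconvolution* is necessary and sufficient for consistency for all bounded losses, which answers a question of Farokhi.

## I. Introduction

This note concerns the stochastic program $\inf_{x\in\mathbb X}\mathbb E^{\mathbb P}[h(x,\xi)]$ when $\xi$ takes finitely many values and its distribution $\mathbb P$ is seen only through noisy samples. Farokhi [1] proposed to minimize the worst-case expected loss over all distributions whose noisy version is close, in total variation, to the empirical distribution of the data. The main theorem of that paper [1, Theorem 3] says that the resulting optimal values and optimizers are asymptotically consistent, provided that the noise is uniformly diagonally dominant.

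The proof in [1] adapts the noiseless argument of Mohajerin Esfahani and Kuhn [2, Theorem 3.6] and imports a concentration bound from [3]. Its longest part is a lemma that undoes the noise by estimating the diagonal and off-diagonal contributions to each coordinate. Robust formulations with known noise are also studied by Van Parys [4]. Hsieh and Gan [5] prove a Wasserstein analogue of the theorem for additive noise and compact feasible sets, under a condition on the characteristic function of the noise. Wang et al. [6] give a general framework for consistency under compactness and continuity assumptions, which the theorem in [1] does not make. Other tools for undoing noise include left inverses of the noise matrix [7], bounds on inverses of diagonally dominant matrices [8], and reverse Doeblin coefficients [9].

We use none of these tools. To compare a distribution $\mathbb Q$ with $\mathbb P$, we evaluate their noisy versions on the set where $\mathbb Q$ exceeds $\mathbb P$. If there are $k$ possible values and each wrong observation has probability at most $b$, then the noise erases at most a fraction $kb$ of the excess on that set. Hence $kb<1$ is enough for consistency.

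The surrounding ingredients are standard. The concentration step is Hoeffding's inequality [10] with a union bound (see [3]), and the use of the Borel–Cantelli lemma follows [1], [2]. Splitting $\mathbb Q-\mathbb P$ into normalized positive and negative parts is the classical device behind Dobrushin's contraction bound [11]. Our contribution is the lower bound (7) obtained from this splitting, together with its consequences. A condition related to $kb<1$, on the sum of second-largest transition probabilities, appears for a different purpose in [12].

After fixing notation, we recall the problem in Section II and prove the theorem in Section III. Sections IV and V treat general noise and an example, and are not needed for that proof. Section VI concludes.

## Notation

We write $\Delta(\Xi)$ for the set of probability distributions on a finite set $\Xi$. A subset $\mathcal A\subseteq\Xi$ has cardinality $|\mathcal A|$ and complement $\mathcal A^c$. The positive and negative parts of a function $f$ are $f^\pm:=\max\{\pm f,0\}$. The total variation metric is
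$$
\mathrm d_{\rm TV}(\mathbb P_1,\mathbb P_2):=\max_{\mathcal A\subseteq\Xi}\big(\mathbb P_1(\mathcal A)-\mathbb P_2(\mathcal A)\big).
$$

## II. Data-Driven Programming

Let $\mathbb X\subseteq\mathbb R^n$ be nonempty, let $\Xi\subseteq\mathbb R^m$ have $k$ elements, and let $h:\mathbb X\times\Xi\to\mathbb R$. We take $k\ge2$, since there is no uncertainty when $k=1$. For an unknown $\mathbb P\in\Delta(\Xi)$, the stochastic program is
$$
J^\star:=\inf_{x\in\mathbb X}J(x),\qquad J(x):=\mathbb E^{\mathbb P}[h(x,\xi)].\tag{1}
$$

The noise is a known conditional distribution $\mathbb O(\xi'|\xi)$. As in [1, Theorem 3], the observations also take values in $\Xi$. A prime denotes the noisy version of a distribution:
$$
\mathbb Q'(\xi'):=\sum_{\xi\in\Xi}\mathbb O(\xi'|\xi)\,\mathbb Q(\xi).
$$
The data $\xi'_1,\xi'_2,\dots$ are independent with distribution $\mathbb P'$, and $\hat{\mathbb P}'_N$ is the empirical distribution of the first $N$ samples. Given $\alpha_N\in(0,1)$, the radius and the ambiguity set of [1] are
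$$
\varepsilon_N:=\sqrt{\frac{\max\{k,\,2\ln(2/\alpha_N)\}}{N}},\tag{2}
$$
$$
\hat{\mathcal P}_N:=\{\mathbb Q\in\Delta(\Xi):\mathrm d_{\rm TV}(\mathbb Q',\hat{\mathbb P}'_N)\le\varepsilon_N\}.\tag{3}
$$
The distributionally-robust problem is
$$
\hat J_N:=\inf_{x\in\mathbb X}\ \sup_{\mathbb Q\in\hat{\mathcal P}_N}\mathbb E^{\mathbb Q}[h(x,\xi)],\tag{4}
$$
where $\sup\emptyset=-\infty$. In statements about optimizers, $\hat x_N$ is any optimizer of (4), assumed to exist as in [1].

## III. Concentration Bounds and Consistency

We first show that the ambiguity set is likely to contain the true distribution.

**Proposition 1.** *For every $N$, $\Pr\{\mathbb P\notin\hat{\mathcal P}_N\}\le\alpha_N$.*

*Proof:* If $\mathbb P\notin\hat{\mathcal P}_N$, then $\hat{\mathbb P}'_N(\mathcal A)-\mathbb P'(\mathcal A)>\varepsilon_N$ for one of the $2^k$ sets $\mathcal A\subseteq\Xi$. Each $N\hat{\mathbb P}'_N(\mathcal A)$ is binomial, so Hoeffding's inequality (stated and proved in the appendix) and (2) give
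$$
\Pr\{\mathbb P\notin\hat{\mathcal P}_N\}\le 2^ke^{-2N\varepsilon_N^2}\le2^ke^{-k}(\alpha_N/2)^2\le\alpha_N.\qquad\blacksquare
$$

Let $b:=\max_{\xi'\ne\xi}\mathbb O(\xi'|\xi)$ be the largest probability of any particular wrong observation.

**Assumption 3.1.** *$kb<1$.*

Uniform diagonal dominance [1, Assumption 3.1] is the condition $kb<a$, where $a:=\min_\xi\mathbb O(\xi|\xi)$. It implies Assumption 3.1 because $a\le1$. The following theorem therefore contains [1, Theorem 3].

**Theorem 1 (Consistency).** *Let Assumption 3.1 hold and let $|h|\le L$ on $\mathbb X\times\Xi$. For every $N$, with probability at least $1-\alpha_N$,*
$$
J^\star\le\hat J_N\le J^\star+\frac{4L\varepsilon_N}{1-kb}.\tag{5}
$$
*If $\sum_N\alpha_N<\infty$ and $\varepsilon_N\to0$, then the following hold almost surely:*

- *$\hat J_N\to J^\star$.*
- *If $\mathbb X$ is closed and $h(\cdot,\xi)$ is lower semi-continuous for each $\xi$, then every accumulation point of $(\hat x_N)$ is an optimal solution of (1).*

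*Proof:* Suppose that $\mathbb P\in\hat{\mathcal P}_N$, and let $\mathbb Q$ be any other member of $\hat{\mathcal P}_N$. Put $\mathcal A:=\{\xi:\mathbb Q(\xi)>\mathbb P(\xi)\}$. The positive and negative parts of $\mathbb Q-\mathbb P$ have the same total mass $t>0$, so
$$
\mathbb Q-\mathbb P=t(\mathbb U-\mathbb V),\tag{6}
$$
where $\mathbb U:=(\mathbb Q-\mathbb P)^+/t$ and $\mathbb V:=(\mathbb Q-\mathbb P)^-/t$ are distributions concentrated on $\mathcal A$ and $\mathcal A^c$, respectively.

A sample from $\mathbb U$ reaches a point of $\mathcal A^c$ only through a wrong observation. Hence $\mathbb U'(\mathcal A^c)\le b|\mathcal A^c|$, and likewise $\mathbb V'(\mathcal A)\le b|\mathcal A|$. Since $\mathbb Q'$ and $\mathbb P'$ are both within $\varepsilon_N$ of $\hat{\mathbb P}'_N$,
$$
2\varepsilon_N\ \ge\ \mathbb Q'(\mathcal A)-\mathbb P'(\mathcal A)\ =\ t\big[1-\mathbb U'(\mathcal A^c)-\mathbb V'(\mathcal A)\big]\ \ge\ t(1-kb).\tag{7}
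$$
By (6), replacing $\mathbb P$ with $\mathbb Q$ changes an expected loss by at most $2Lt$. Thus, for all $x\in\mathbb X$,
$$
J(x)\le\sup_{\mathbb Q\in\hat{\mathcal P}_N}\mathbb E^{\mathbb Q}[h(x,\xi)]\le J(x)+\frac{4L\varepsilon_N}{1-kb}.\tag{8}
$$
Taking infima over $x$ and applying Proposition 1 gives (5).

Now let $\sum_N\alpha_N<\infty$ and $\varepsilon_N\to0$. By the Borel–Cantelli lemma, almost surely $\mathbb P\in\hat{\mathcal P}_N$ for all large $N$. Then (5) and (8) hold for all large $N$, and $\hat J_N\to J^\star$.

For the last claim, let $\hat x_{N_j}\to\bar x$. Then $\bar x\in\mathbb X$, and $J$ is lower semi-continuous as a finite nonnegative combination of such functions. The first inequality in (8) gives
$$
J(\bar x)\le\liminf_jJ(\hat x_{N_j})\le\lim_j\hat J_{N_j}=J^\star.\qquad\blacksquare
$$

**Remark 3.1 (Comparison with the Original Proof).** Line (7) replaces the appendix lemma of [1] and its ten-step coordinatewise calculation. It also improves the constant there from $1/(a-kb)$ to $1/(1-kb)$. The uniform bound (8) replaces the separate upper and lower limit arguments, and it does not need the minimizer of (1) that is used in [1].

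One could also shorten [1] by quoting the invertibility of diagonally dominant matrices, or a bound such as [8], but this only moves the work into the citation. Line (7) does not use diagonal dominance. It applies, for example, to randomized response with $k\ge3$ and all off-diagonal probabilities just below $1/k$, which is not diagonally dominant.

Under the original assumption, the dependence on the noise can be removed altogether, even though $1/(a-kb)$ may be arbitrarily large.

**Corollary 3.1.** *If $kb<a$ and $|h|\le L$, then $0\le\hat J_N-J^\star\le12L\varepsilon_N$ with probability at least $1-\alpha_N$.*

*Proof:* Let $g$ be the bracket in (7), so that $g=\mathbb U'(\mathcal A)-\mathbb V'(\mathcal A)=\mathbb V'(\mathcal A^c)-\mathbb U'(\mathcal A^c)$. A sample is observed correctly with probability at least $a$, so $\mathbb U'(\mathcal A)\ge a$ and $\mathbb V'(\mathcal A^c)\ge a$. Therefore
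$$
g\ge a-b|\mathcal A|,\qquad g\ge a-b|\mathcal A^c|,\qquad g\ge1-kb.
$$
Adding these gives $3g\ge1+2(a-kb)>1$. Hence $1-kb$ can be replaced by $1/3$ in (7), (8), and (5). $\blacksquare$

**Remark 3.2 (Sharpness).** If all off-diagonal probabilities equal $b$, then $g=1-kb$, so the last inequality in (7) is an equality. Taking $k=2$ and $b\uparrow1/3$ shows that the lower bound $1/3$ on $g$ is best possible. Taking $b=1/k$ makes the distribution of the data independent of $\mathbb P$, so Assumption 3.1 cannot be relaxed to $kb\le1$.

## IV. Unique Deconvolution

Farokhi [1, Remark 3.3] asks whether consistency follows from
$$
\{\mathbb Q\in\Delta(\Xi):\mathbb Q'=\mathbb P'\}=\{\mathbb P\}.\tag{9}
$$
In the setting of Section II it does, and only line (7) has to change.

**Theorem 2.** *Let $\mathbb O$ be arbitrary. If (9) holds, then Theorem 1 holds without Assumption 3.1, with $1-kb$ replaced by a constant $\gamma>0$ that depends only on $\mathbb O$ and $\mathbb P$. If (9) fails and $\sum_N\alpha_N<\infty$, then there is a bounded loss for which $\liminf_N\hat J_N>J^\star$ almost surely.*

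*Proof:* Consider the pairs $(\mathbb U,\mathbb V)$ of distributions with disjoint supports such that $\mathbb V$ vanishes wherever $\mathbb P$ does. They form a nonempty compact set, which contains the pair in (6). Let $\gamma$ be the minimum of $\mathrm d_{\rm TV}(\mathbb U',\mathbb V')$ over this set.

If some such pair had $\mathbb U'=\mathbb V'$, then for small $s>0$ the distribution $\mathbb P+s(\mathbb U-\mathbb V)$ would differ from $\mathbb P$ and have noisy version $\mathbb P'$. So (9) implies $\gamma>0$. In the proof of Theorem 1, we now replace (7) with
$$
2\varepsilon_N\ge\mathrm d_{\rm TV}(\mathbb Q',\mathbb P')=t\,\mathrm d_{\rm TV}(\mathbb U',\mathbb V')\ge t\gamma.
$$

Conversely, suppose that $\mathbb Q\ne\mathbb P$ and $\mathbb Q'=\mathbb P'$. Choose $\xi_0$ with $\mathbb Q(\xi_0)>\mathbb P(\xi_0)$, and let $h(x,\xi)$ be the indicator of $\xi=\xi_0$. The set $\hat{\mathcal P}_N$ contains $\mathbb Q$ whenever it contains $\mathbb P$. Hence, almost surely, $\hat J_N\ge\mathbb Q(\xi_0)>\mathbb P(\xi_0)=J^\star$ for all large $N$. $\blacksquare$

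## V. Privacy-Preserving Example

The experiments in [1] use the locally differentially-private noise
$$
\mathbb O(\xi'|\xi)=\frac{e^{-c\|\xi-\xi'\|}}{Z(\xi)},
$$
where $Z(\xi)$ is a normalizing constant and $c>0$ is proportional to the privacy budget. The theorem in [1] applies only for large $c$, although convergence is observed there for smaller values too. We show that, for the Euclidean norm, (9) holds for every $c>0$.

Suppose that $\mathbb Q'=\mathbb P'$, and put $w:=(\mathbb Q-\mathbb P)/Z$. Then $\sum_\xi w(\xi)e^{-c\|\xi-\xi'\|}=0$ for every $\xi'\in\Xi$. The function $z\mapsto e^{-c\|z\|}$ is the characteristic function of a multivariate Cauchy distribution, whose density $f$ is positive on $\mathbb R^m$. Consequently,
$$
0=\sum_{\xi,\xi'}w(\xi)w(\xi')e^{-c\|\xi-\xi'\|}=\int_{\mathbb R^m}\Big|\sum_\xi w(\xi)e^{i\omega^\top\xi}\Big|^2f(\omega)\,\mathrm d\omega.
$$
Exponentials with distinct frequencies are linearly independent, so $w=0$ and $\mathbb Q=\mathbb P$. By Theorem 2, the method is consistent for every positive privacy budget and every bounded loss. This includes the squared regression loss of [1] when $\mathbb X$ is compact.

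## VI. Conclusions and Future Work

We derived Farokhi's consistency theorem from a binomial tail bound and one inequality on a single set. The argument weakens the assumption on the noise, gives a noise-independent error bound under the original assumption, and extends to every instance with unique deconvolution. The constant $\gamma$ in Theorem 2 comes from compactness. Explicit estimates of it for specific privacy mechanisms would be a useful next step.

## Appendix: Binomial Tail Bound

We include the usual proof of the one tail estimate used above.

**Lemma A.1 (Hoeffding [10]).** *If $S$ is binomial with parameters $N$ and $p$, then $\Pr\{S/N-p>\varepsilon\}\le e^{-2N\varepsilon^2}$ for every $\varepsilon>0$.*

*Proof:* Let $\psi(s):=\ln(1-p+pe^s)-ps$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(s)=q(1-q)\le1/4$, where $q=pe^s/(1-p+pe^s)$. Hence $\psi(s)\le s^2/8$. For $s>0$, Markov's inequality applied to $e^{s(S-Np)}$ bounds the probability by $e^{N(s^2/8-s\varepsilon)}$. Take $s=4\varepsilon$. $\blacksquare$
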